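\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Tr}{\operatorname{Tr}}
\DeclareMathOperator*{\argmin}{argmin}

\title{Unlabeled sensing with local permutations:\\ recovery from far fewer blocks than dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In $r$-local unlabeled sensing, $n=rs$ linear measurements of a $d\times m$ signal are shuffled inside $s$ blocks of size $r$. For Gaussian measurements, Abbasi, Aeron and Tasissa proved that the collapsed initialization of alternating minimization (AltMin) has relative error about $\sqrt{1-s/d}$, and they asked when AltMin converges. We give a polynomial-time initialization with error $O(\sqrt{d/n}+\mathrm{SNR}^{-1/2})$ once $s\gtrsim d/\rho+\log n$, where $\rho$ is the stable rank of the signal. A second initialization beats $\sqrt{1-s/d}$ for every fixed rank and every fixed $r\ge2$. With one view and large blocks, it leads to exact recovery at any ratio $s/d>1/5$. We also prove that AltMin contracts near the signal by a factor arbitrarily close to $2d/n$. Consequently $O(d/\min(r,\rho)+\log n)$ blocks suffice for recovery, and the original algorithm, unmodified, needs at most a further factor $\log r$. Recovery is exact without noise and stable at noise levels that do not shrink with the dimension.
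\end{abstract}

\section{Introduction}

Unlabeled sensing asks for a signal $X^*\in\R^{d\times m}$ given a matrix $B\in\R^{n\times d}$ and the observations
\begin{equation}\label{model}
Y=P^*BX^*+W .
\end{equation}
Here $P^*$ is an unknown permutation matrix and $W$ has i.i.d.\ $\mathcal N(0,\sigma^2)$ entries. We study the $r$-local model: $P^*$ is block diagonal, with $s$ arbitrary blocks of size $r\ge2$, so that $n=rs$. Throughout, $P^*$ and $X^*\ne0$ are fixed, and $B$ has i.i.d.\ $\mathcal N(0,1)$ entries and is independent of $W$.

Block sums do not depend on $P^*$. They give a collapsed system $(\widetilde B,\widetilde Y)$ with $s$ rows, whose minimum-norm solution $\widetilde B^\dagger\widetilde Y$ is used in \cite{ATA22,AAT} to start alternating minimization (AltMin). Write $\err(X)=\|X-X^*\|_F/\|X^*\|_F$. The main result of Abbasi, Aeron and Tasissa for this model \cite[Theorem 4.1]{AAT} is that, for $\sigma=0$, $s<d$ and $\log m\le ct^2(d-s)$,
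\begin{equation}\label{old}
\Pr\Big[\err(\widetilde B^\dagger\widetilde Y)\ge(1+t)\sqrt{1-s/d}\,\Big]\le2e^{-c(d-s)t^2}.
\end{equation}
The mean squared error of this estimator is exactly $1-s/d$. It gains nothing from more views or more rows per block, and its error is close to $1$ when $s\ll d$. Whether AltMin then reaches $X^*$, and at what rate, is left open in \cite{AAT}. We improve the error in \eqref{old} and give an answer to that question.

\subsection{Contributions and outline}

Let $\rho\ge1$ be any number with $\|X^*\|_F^2\ge\rho\|X^*\|^2$, for example the stable rank. Let $\zeta=\sigma\sqrt m/\|X^*\|_F=\mathrm{SNR}^{-1/2}$.
\begin{enumerate}
\item For all $r$ and $m$, the error in \eqref{old} can be replaced by $O(\sqrt{d/n}+\zeta)$ once $s\gtrsim d/\rho+\log n$ (Theorem \ref{screen}). When $\rho\asymp d$, logarithmically many blocks suffice.
\item For fixed $r$ and fixed $p=\operatorname{rank}X^*$, a second initialization beats \eqref{old} at every limiting ratio $s/d\in(0,1)$. Without noise, its error can be made arbitrarily small above a threshold ratio $\alpha_{r,p}$ satisfying
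\[
\frac1r\le\alpha_{r,p}\le\frac1r+\frac2{p+3}\Big(1-\frac1r\Big)<1,\qquad \limsup_{r\to\infty}\alpha_{r,1}\le\frac15
\]
(Theorems \ref{amp} and \ref{thr}). Recovery is impossible below $1/r$, since then $n<d$.
\item When $n/d$ is bounded below by a constant larger than $2$, AltMin converges linearly from every point within relative distance $cr^{-1/\rho}$ of $X^*$ (Theorem \ref{local}). A local refinement turns both initializations into estimates with error $O(\zeta)$ (Corollary \ref{cor}).
\item The algorithm of \cite{AAT}, with its own initialization, recovers $X^*$ when $s\gtrsim(d/\rho)\log r$ and $n\ge(2+\varepsilon)d$ (Theorem \ref{plain}).
\end{enumerate}

\paragraph{Outline.} Section 2 reviews earlier work and the tools we use. Section 3 defines the algorithms, Section 4 analyzes the initializations, and Section 5 gives the recovery results. Three proofs are deferred to the appendix.

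\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean or operator norm and $\langle\cdot,\cdot\rangle$ for the trace inner product. A \emph{Gaussian matrix} has i.i.d.\ $\mathcal N(0,1)$ entries. The rows of $B$ and $Y$ are $b_j^\top$ and $y_j^\top$, and $A_S$ is the restriction of $A$ to the rows in $S$. Positive constants $c,C$ may change from line to line and are absolute unless stated otherwise. Note that $\rho\le\min(d,m)$.

Our estimates of $X^*$ scale with $Y$ and ignore the order of its rows within each block. \emph{In all proofs we therefore take $P^*=I$ and $\|X^*\|_F=1$.} Then $\E_1$ denotes expectation over a matched pair $(b,y)=(b_1,y_1)$, and $\E_0$ denotes expectation over an unmatched pair $(b,y)=(b_1,y_2)$.

\section{Related Work}

\subsection{Theory and algorithms}

Uniqueness in unlabeled sensing was established in \cite{UHV}. The $r$-local model was introduced in \cite{ATA21}, and \cite{ATA22} proves that a proximal form of AltMin reaches a stationary point.

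Without noise, an arbitrary permutation can be handled in polynomial time by lattice reduction \cite{HSS}, or by sorting leverage scores when $X^*$ has rank $d$ \cite{PWC}. Neither guarantee covers a constant noise level, and ours do. The noise-tolerant estimators of \cite{SBL,ZL} also benefit from large stable rank. Their guarantees require a constant fraction of the rows to be correctly labeled, whereas an $r$-local permutation may move every row. To our knowledge, no efficient noise-tolerant method had been proved to recover $X^*$ under an arbitrary $r$-local permutation with $s<d$.

Our second initialization is generalized approximate message passing \cite{Rangan}. Model \eqref{model} is a sequence multi-index model in the sense of Troiani et al.\ \cite{TCDKZ}, who give the iteration and its state evolution for general link functions, using \cite{GB}. Theorem \ref{amp} specializes that machinery, and adds a treatment of noise and of an unknown $X^{*\top}X^*$. What is new in this part is the estimate of the threshold (Theorem \ref{thr}) and the passage to exact recovery.

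\subsection{Inference on unlabeled data}

Each block is a broken sample \cite{BH}. Hermite sums are an established tool for such samples. Gong, Wu and Xu \cite{GWX} use them for detection and estimation in fully shuffled regression, with fast algorithms when $d=o(\log n/\log\log n)$. We use the same sums in Theorem \ref{thr}(b). Our first initialization has the form of a kernel two-sample statistic \cite{Gretton}, and it draws fresh data in each round as in \cite{NJS}.

\subsection{Applications of unlabeled sensing}

Local permutations arise in regression on linked files, where records are matched only up to blocking variables \cite{LL}. There $s$ is the number of groups that the identifiers distinguish, so reducing $s$ allows coarser identifiers. Experiments are reported in \cite{AAT}.

\subsection{Technical background}

We use three standard facts \cite{DS,Ver}.
\begin{itemize}
\item[(G1)] If $a\ge b$, all singular values of an $a\times b$ Gaussian matrix lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$.
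\item[(G2)] If $\Pi$ projects onto a uniformly random $d$-dimensional subspace of $\R^n$ and $\|v\|=1$, then $\Pr[\|\Pi v\|>\sqrt{d/n}+t]\le2e^{-cnt^2}$.
\item[(G3)] (Hanson--Wright.) For a standard Gaussian vector $g$,
\[
\Pr[|g^\top Mg-\Tr M|\ge t]\le2\exp\big(-c\min\{t^2/\|M\|_F^2,\ t/\|M\|\}\big).
\]
\end{itemize}

\begin{lemma}\label{gauss}
Let $z\sim\mathcal N(0,\Sigma)$.
(a) If $\Tr\Sigma\le v$, then $\E e^{\|z\|^2/(4v)}\le\sqrt2$.
(b) If $\Tr\Sigma=1$ and $\|\Sigma\|\le1/\rho$, then $\Pr[\|z-a\|\le\delta]\le(\sqrt e\,\delta)^\rho$ for all $a$ and all $\delta>0$.
\end{lemma}
\begin{proof}
Part (a) follows from Jensen's inequality and $\E e^{\chi_1^2/4}=\sqrt2$. For (b), the probability is at most $e^{t\delta^2}\det(I+2t\Sigma)^{-1/2}$. By concavity of $\log(1+2tx)$ on $[0,1/\rho]$, this is at most $e^{t\delta^2}(1+2t/\rho)^{-\rho/2}$. Take $t=\rho/(2\delta^2)$.
\end{proof}

\begin{theorem}[State evolution; special case of {\cite[Theorem 1 and Sections 3.2--3.3]{GB}}]\label{se}
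Fix $r,p$ and let $d\to\infty$ with $s/d\to\alpha>0$. Let $A\in\R^{n\times d}$, $Z\in\R^{n\times p}$ and $\sqrt d\,N_0\in\R^{d\times p}$ be independent Gaussian matrices. Let $f_t:(\R^{r\times p})^2\to\R^{r\times p}$ be smooth with compact support, applied block by block. With $G_{-1}=0$ and scalars $c_t,D_t$, set
\[
H_t=AN_t-c_{t-1}G_{t-1},\qquad G_t=f_t(H_t,Z),\qquad N_{t+1}=\frac{c_t}{d}\,(A^\top G_t-sD_tN_t).
\]
Let $q_0=0$ and $q_t\in[0,1)$. In the expectations below, evaluate $f_t$ at $(\sqrt{1-q_t}\,H,Z_\circ)$, where $H,Z_\circ$ are independent $r\times p$ Gaussian matrices. Let $J(f_t)$ be the sum over $j$ of the Jacobians of row $j$ of $f_t$ with respect to row $j$ of its first argument. Suppose that $\E J(f_t)=D_tI$ and $c_t^2\alpha\,\E f_t^\top f_t=(1-q_{t+1})I$. Then for each fixed $t$, in probability,
\[
N_t^\top N_t\to(1-q_t)I,\qquad Z^\top G_t/s\to\E Z_\circ^\top f_t .
\]
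\end{theorem}
The iteration in \cite{GB} uses the empirical average of $J(f_t)$. That average converges to $D_tI$ and the iteration is Lipschitz, so both versions have the same limits.

\section{Algorithm}

Starting from $X^{(0)}$, AltMin repeats a linear assignment in each block and a least squares fit:
\begin{equation}\label{altmin}
P^{(t)}\in\argmin_{P\ r\text{-local}}\|Y-PBX^{(t)}\|_F,\qquad X^{(t+1)}=B^\dagger P^{(t)\top}Y .
\end{equation}
We supply two new starting points.

The first uses a test $K(b,y)\in\{0,1\}$ that guesses whether $b$ and $y$ belong together. Take two blocks, put $\epsilon_j=1$ on the rows of one and $\epsilon_j=-1$ on the rows of the other, and form
\begin{equation}\label{stat}
\Gamma(K)=\frac1{2r}\sum_{j,k}\epsilon_j\epsilon_k\,K(b_j,y_k)\,b_jy_k^\top .
\end{equation}
This sum does not depend on $P^*$. The signs cancel the mean contribution of almost all unmatched pairs, and the test reduces their variance. A better estimate gives a better test, which in turn gives a better estimate.

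\paragraph{Algorithm 1 (screened initialization).} The inputs are $B$, $Y$, $\rho$ and a target error $\theta\in(0,1]$.
\begin{enumerate}
\item Let $\nu^2$ be the average of $\|y_j\|^2$ over the first block. Let $u_t=4^tu_0$, where $u_0$ is a large absolute constant. Let $T\ge1$ be least with $u_T\ge\rho/\theta^2$. Put
\[
a_t=\sqrt{u_t/r}+1/\sqrt{u_t},\qquad a=\textstyle\sum_{t<T}a_t,\qquad \ell_t=\lceil sa_t/(4a)\rceil .
\]
\item For $t=0,\dots,T-1$, let $X_{t+1}$ be the average of $\Gamma(K_t)$ over $\ell_t$ disjoint pairs of unused blocks. Here $K_0\equiv1$, and for $t\ge1$,
\[
K_t(b,y)=\begin{cases}
\mathbf 1\{\langle X_t^\top b,y\rangle\ge\nu^2/12\},&u_t\le\rho^2,\\
\mathbf 1\{\|y-X_t^\top b\|\le\nu u_t^{-1/8}\},&u_t>\rho^2 .
\end{cases}
\]
\item Return $X_T$.
\end{enumerate}

The second initialization averages over the assignments in each block. Let $V,\Xi$ be independent $r\times p$ Gaussian matrices, and let $Z=\sqrt q\,V+\sqrt{1-q}\,\Xi$ with $0\le q<1$. Write $\{Z\}$ for the multiset of rows of $Z$. By Bayes' rule,
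\begin{equation}\label{post}
\varphi_q(V,Z):=\E[\Xi\mid V,\{Z\}]=\frac{\sum_Pw_PPZ-\sqrt q\,V}{\sqrt{1-q}},\qquad w_P\propto\exp\Big(\frac{\sqrt q}{1-q}\langle V,PZ\rangle\Big),
\end{equation}
where $(w_P)$ is a probability vector on the $r\times r$ permutation matrices.

Given $\alpha=\lim s/d$, we define a \emph{schedule} recursively from $q_0=0$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For a cutoff $L_t$, let
\[
g_t(V,Z)=\chi\big((\|V\|_F^2+\|Z\|_F^2)/L_t\big)\,\varphi_{q_t}(V,Z).
\]
We have $g_t(VO,ZO)=g_t(V,Z)O$ for every orthogonal $O$. Hence the following expectations, taken at $q=q_t$, are scalar matrices:
\[
\E\,\Xi^\top g_t=\mu_tI,\qquad \E g_t^\top g_t=\tau_t^2I,\qquad \E J(g_t)=D_tI .
\]
Define $c_t>0$ and $q_{t+1}\in(0,1)$ by
\begin{equation}\label{sched}
c_t\alpha\mu_t/\sqrt{1-q_t}=\sqrt{q_{t+1}},\qquad c_t^2\alpha\tau_t^2=1-q_{t+1}.
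\end{equation}
A schedule depends on neither $d$ nor the data.

\paragraph{Algorithm 2 (message-passing initialization).} The inputs are $B$, $Y$, the rank $p$, and a schedule of length $T$.
\begin{enumerate}
\item Let $\widehat Z/\sqrt n$ hold the top $p$ left singular vectors of $Y$. Draw a Gaussian matrix $\sqrt d\,U_0\in\R^{d\times p}$ and set $G_{-1}=0$.
\item For $t=0,\dots,T-1$, with $g_t$ applied block by block, compute
\begin{equation}\label{iter}
V_t=BU_t-c_{t-1}G_{t-1},\qquad G_t=g_t(V_t,\widehat Z),\qquad U_{t+1}=\frac{c_t}d(B^\top G_t-sD_tU_t).
\end{equation}
\item Return $\sqrt{q_T}\,U_T\widehat Z^\top Y/n$.
\end{enumerate}
For fixed $r$ and $p$, each iteration costs $O(nd)$ operations.

\section{Initialization analysis}

\subsection{Analysis for arbitrary block size and number of views}

In the bound for Algorithm 1, the role that $s$ plays in \eqref{old} is taken by the product $s\rho$. Once $s\rho$ is a large multiple of $d$, the error is governed by the total number of rows.

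\begin{theorem}\label{screen}
Let $\zeta\le\theta\le1$ and $C\log(2\rho/\theta)\le s<d$. The output of Algorithm 1 satisfies
\[
\Pr[\err(X_T)>\theta]\le C\Big(\frac d{s\rho}+\frac d{n\theta^2}\Big).
\]
\end{theorem}

The proof shows that each round halves the error bound. It rests on two lemmas, one for the test and one for the statistic \eqref{stat}.

\begin{lemma}\label{score}
Let $\zeta\le1$ and fix $X$. The score $\langle X^\top b,y\rangle$ has mean $\langle X,X^*\rangle$ for a matched pair and mean $0$ for an unmatched pair. In both cases it deviates from its mean by $t$ or more with probability at most
\[
2\exp\big(-c\min\{\rho t^2/\|X\|_F^2,\ \sqrt\rho\,t/\|X\|\}\big).
\]
\end{lemma}
\begin{proof}
Write $y=\bar X^\top g$, where $g$ is standard Gaussian and $\bar X$ is $X^*$ stacked on $\sigma I_m$. Since $\sigma^2\le1/m\le1/\rho$, we have $\|\bar X\|^2\le2/\rho$. The score is a Gaussian quadratic form whose matrix is $X\bar X^\top$ padded with zeros. Apply (G3).
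\end{proof}

\begin{lemma}\label{ustat}
Let $h(b,y)$ take values in a Euclidean space, and let $\Gamma=\frac1{2r}\sum_{j,k}\epsilon_j\epsilon_kh(b_j,y_k)$, summed over two blocks. Then
\[
\E\Gamma=\E_1h-\E_0h,\qquad \E\|\Gamma-\E\Gamma\|^2\le\frac2r\,\E_1\|h\|^2+8\,\E_0\|h\|^2 .
\]
\end{lemma}
\begin{proof}
We use Hoeffding's decomposition. Let
\[
h^\circ(b,y)=h(b,y)-\E_{y'}h(b,y')-\E_{b'}h(b',y)+\E_0h .
\]
Since $\sum_j\epsilon_j=0$, replacing $h$ by $h^\circ$ does not change $\Gamma$.

The $2r$ diagonal terms are independent. They contribute the mean $\E_1h^\circ=\E_1h-\E_0h$ and variance at most $\frac1{2r}\E_1\|h^\circ\|^2\le\frac2r(\E_1\|h\|^2+3\E_0\|h\|^2)$.

For $j\ne k$, the term $h^\circ(b_j,y_k)$ has conditional mean zero given $(b_j,y_j)$, and also given $(b_k,y_k)$. It is therefore orthogonal to the diagonal terms and to the terms of every other unordered pair. The off-diagonal terms thus contribute at most $\frac1{4r^2}\binom{2r}2\cdot4\E_0\|h^\circ\|^2\le2\E_0\|h\|^2$.
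\end{proof}

\begin{proof}[Proof of Theorem \ref{screen}]
Since $s<d$, the bound is trivial unless $\rho\ge32$. We have $u_T\le4u_0\rho/\theta^2$ and $T\le C\log(2\rho/\theta)$, so the algorithm uses at most $1+s/2+2T\le s$ blocks.

The variable $\nu^2$ has mean in $[1,2]$ and variance at most $8/(r\rho)$. Hence $\nu^2\in[1/2,3]$ except with probability $32/(r\rho)\le32d/(s\rho)$. Condition on such a value of $\nu$. For $t\ge1$, consider the event
\[
\mathcal E_t:\qquad \|X_t-X^*\|_F^2\le\rho/u_t\quad\text{and}\quad\langle X_t,X^*\rangle\ge1/2 .
\]
Note that $\mathcal E_T$ gives $\err(X_T)\le\theta$. Fix $1\le t<T$, condition on the earlier rounds, assume $\mathcal E_t$, and write $u=u_t$.

\emph{Errors of the test.} We claim that
\begin{equation}\label{errors}
\E_1(1-K_t)+\E_0K_t\le Cu^{-4},
\end{equation}
with $C$ independent of $u_0$.

Suppose $u\le\rho^2$. Then $\|X_t\|_F^2\le2+2\rho/u$ gives $\rho/\|X_t\|_F^2\ge\frac14\min(\rho,u)\ge\frac14\sqrt u$. The threshold $\nu^2/12$ lies between the two mean scores, at distance at least $1/24$ from each. Lemma \ref{score} bounds both errors by $Ce^{-cu^{1/4}}$.

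Suppose $u>\rho^2$. Since $t<T$, we have $\zeta^2\le\theta^2\le\rho/u$, and so $\E_1\|y-X_t^\top b\|^2\le2\rho/u\le2u^{-1/2}$. Lemma \ref{gauss}(a) gives $\E_1(1-K_t)\le\sqrt2\,e^{-u^{1/4}/16}$. For an unmatched pair, condition on $b$ and on the noise in $y$. Lemma \ref{gauss}(b) gives $\E_0K_t\le(\sqrt{3e}\,u^{-1/8})^\rho\le(3e)^{16}u^{-4}$, provided $u_0\ge(3e)^4$. This proves \eqref{errors}.

\emph{Bias.} By Lemma \ref{ustat} and $\E_1by^\top=X^*$,
\[
\E X_{t+1}-X^*=-\E_1[(1-K_t)by^\top]-\E_0[K_tby^\top].
\]
The coordinates of $b$ are orthonormal in $L^2$. Bessel's inequality therefore gives $\|\E b\phi^\top\|_F^2\le\E\|\phi\|^2$ for any random vector $\phi$. By Cauchy--Schwarz, \eqref{errors} and $\E\|y\|^4\le12$, the bias has norm at most $C/u$. Fix $u_0$ so large that this is at most $1/(4\sqrt u)$. The bias is then at most $\min\{\frac14,\frac12\sqrt{\rho/u_{t+1}}\}$.

\emph{Variance.} For $h=K_tby^\top$, H\"older's inequality gives $\E_1\|h\|_F^2\le Cd$ and $\E_0\|h\|_F^2\le Cd(\E_0K_t)^{1/2}\le Cd/u^2$. The same bounds without the factor $d$ hold for $\langle h,X^*\rangle=K_t\langle X^{*\top}b,y\rangle$. Apply Lemma \ref{ustat} and Chebyshev's inequality to both. Since $\rho\le d$,
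\[
\Pr[\mathcal E_{t+1}\text{ fails}]\le\frac C{\ell_t}\Big(\frac{du}\rho+1\Big)\Big(\frac1r+\frac1{u^2}\Big)\le\frac{Cd\,a_t^2}{\rho\,\ell_t}\le\frac{Cd\,a_ta}{s\rho}.
\]
This also holds for $t=0$, where the bias is zero and $u_0$ is an absolute constant.

Summing over $t$, the failure probability is at most $Cda^2/(s\rho)$. Finally $a\le\sqrt{u_T/r}+2$, so $a^2\le C(1+\rho/(r\theta^2))$.
\end{proof}

\subsection{Analysis for fixed block size and rank}

Theorem \ref{screen} needs $\rho$ to exceed an absolute constant. Algorithm 2 covers small ranks, including a single view. In the notation of \eqref{post}, define
\[
F(q)=\frac1p\E\|\varphi_q\|_F^2,\qquad q_*=\inf\{q\in[0,1):q\ge\alpha F(q)\},\qquad \alpha_{r,p}=\sup_{0\le q<1}\frac q{F(q)},
\]
with $\inf\emptyset=1$. In particular $q_*=1$ when $\alpha>\alpha_{r,p}$.

One can read $F$ as the number of labeled rows that a block is worth. Block sums alone correspond to $F\equiv1$, which gives $q_*=\alpha$ and the error in \eqref{old}.

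\begin{theorem}\label{amp}
Fix $r\ge2$ and $p=\operatorname{rank}X^*$, let $m$ be arbitrary, and let $d\to\infty$ with $s/d\to\alpha\in(0,1)$. Put $\omega=\sigma\sqrt m/\sigma_p(X^*)$, where $\sigma_p$ is the $p$-th singular value. For every $\bar q\in[0,q_*)$ there is a finite schedule such that the output $\widehat X$ of Algorithm 2 satisfies
\[
\err(\widehat X)\le\sqrt{1-\bar q}+C\omega
\]
with probability tending to one. Here $C$ depends only on $\alpha,r,p,\bar q$.
\end{theorem}

The proof is in Appendix A. The next theorem shows that this error is strictly smaller than \eqref{old}, and bounds the ratio above which it vanishes.

\begin{theorem}\label{thr}
Let $r\ge2$, $p\ge1$ and $\kappa=(r-1)(p+1)/(2r+p+1)$.
\begin{itemize}
\item[(a)] We have $1+\kappa q\le F(q)\le r$. Hence $q_*\ge\min\{1,\alpha+\kappa\alpha^2\}>\alpha$ for all $\alpha\in(0,1)$, and
\[
\frac1r\le\alpha_{r,p}\le\frac1{1+\kappa}=\frac1r+\frac2{p+3}\Big(1-\frac1r\Big).
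\]
\item[(b)] For large blocks,
\[
\limsup_{r\to\infty}\alpha_{r,p}\le\frac1{1+(p+1)^{p+1}/p^p}<\frac1{1+ep}.
\]
For $p=1$ the middle expression equals $1/5$.
\end{itemize}
\end{theorem}

The proof, in Appendix B, bounds $F$ from below using symmetric polynomials of the rows of a block.

\paragraph{Remark.} By (a), $\alpha_{r,p}\to1/r$ as $p\to\infty$. So for any fixed block size, enough views bring the required number of rows down to $(1+\varepsilon)d$. Even labeled data require $d$ rows.

\section{Recovery results}

We first give a basin of attraction and a convergence rate for AltMin. The statement is uniform over starting points, so the initialization may use the same data. Part (c) also covers $d<n\le2d$, by borrowing the $\ell_1$ decoding argument of \cite{CT}.

\begin{theorem}\label{local}
Fix $\gamma\in(0,1/2)$, and let $c,C$ depend only on $\gamma$. With probability at least $1-Ce^{-cn}$, the following hold for every $X^{(0)}$ with
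\begin{equation}\label{basin}
\err(X^{(0)})+\zeta\le c\,r^{-1/\rho}.
\end{equation}
\begin{itemize}
\item[(a)] If $\lambda:=2d/n+\gamma\le1-\gamma$, the iterates \eqref{altmin} satisfy $\err(X^{(t)})\le8\lambda^t\err(X^{(0)})+C\zeta$.
\item[(b)] Suppose in addition that $\zeta^2\le cn^{-7/\rho}$. Outside a further event of probability $2/n$, we have $P^{(t)}=P^*$ and $X^{(t+1)}=(P^*B)^\dagger Y$ for all $t\ge C\log n$.
\item[(c)] Suppose only that $d\le(1-\gamma)n$. Then every minimizer $\widehat X$ of the entrywise $\ell_1$ norm of $P^{(0)\top}Y-BX$ satisfies $\err(\widehat X)\le C\zeta$.
\end{itemize}
\end{theorem}

\begin{proof}
We may assume $\|B\|\le3\sqrt n$ and $\|W\|_F\le2\zeta\sqrt n$. Given $X$, let $Q$ be the transpose of an optimal assignment, and let $S$ be the set of rows it moves. Comparison with the identity gives $\|(QY-BX)_S\|_F\le\|(Y-BX)_S\|_F$. Hence
\begin{equation}\label{basic}
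\|QY-Y\|_F\le2\|(Y-BX)_S\|_F .
\end{equation}

\emph{Few rows move.} Fix $\eta\in(0,1/2)$, and put $Z=BX^*$ and $\delta=(\eta/8r)^{1/\rho}/\sqrt e\ge\eta r^{-1/\rho}/14$. By Lemma \ref{gauss}(b), given the earlier rows, a row of $Z$ lies within $\delta$ of an earlier row of its block with probability at most $\eta/8$. The same holds in the reverse order. By Chernoff's bound, with probability at least $1-2e^{-\eta n/24}$, at most $\eta n/2$ rows lie within $\delta$ of another row of their block.

Every other moved row contributes at least $\delta^2$ to $\|QZ-Z\|_F^2$. By \eqref{basic}, $\|QZ-Z\|_F\le4(\|B(X-X^*)\|_F+\|W\|_F)$. Thus, for some $c_\eta>0$ and all $X$,
\begin{equation}\label{few}
\|B(X-X^*)\|_F+\|W\|_F\le c_\eta r^{-1/\rho}\sqrt n\quad\Longrightarrow\quad|S|\le\eta n .
\end{equation}

\emph{Part (a).} By (G1), the singular values of $B$ lie in $[\sqrt n/4,2\sqrt n]$. Let $\Pi=BB^\dagger$. The unit vectors with at most $\eta n$ nonzero entries have a $(\gamma/16)$-net of size at most $(48e/(\gamma\eta))^{\eta n}$. Take $\eta=\eta(\gamma)$ small and apply (G2) on this net with $t=\gamma/16$. With probability at least $1-2e^{-cn}$,
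\begin{equation}\label{sparse}
\|\Pi_S\|\le\sqrt{d/n}+\gamma/8\le\sqrt{\lambda/2}\qquad\text{for all }|S|\le\eta n .
\end{equation}
Put $e_t=\|B(X^{(t)}-X^*)\|_F$. We have $B(X^{(t+1)}-X^*)=\Pi(QY-Y)+\Pi W$, and $QY-Y$ is supported on $S$. If $|S|\le\eta n$, we use \eqref{sparse} once for $\Pi(QY-Y)$ and once inside \eqref{basic}:
\[
e_{t+1}\le\sqrt{\lambda/2}\,\big(2\sqrt{\lambda/2}\,e_t+2\|W\|_F\big)+\|W\|_F\le\lambda e_t+3\|W\|_F .
\]
By induction $e_t\le\lambda^te_0+3\|W\|_F/\gamma$, since this bound and \eqref{basin} keep \eqref{few} in force. This proves (a).

\emph{Part (b).} By Lemma \ref{gauss}(b), with probability at least $1-1/n$ any two rows of $Y$ are at distance at least $\Delta=n^{-3/\rho}/2$. Let $R=Y-\Pi Y=(I-\Pi)W$. Given $B$, each row of $R$ is Gaussian with covariance at most $\sigma^2I$. With probability at least $1-1/n$, every row of $R$ therefore has squared norm at most
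\[
\sigma^2(2m+6\log n)\le6\zeta^2n^{1/\rho}\le(\gamma\Delta/4)^2 .
\]
Consequently $\|R_S\|_F\le\frac\gamma4\|QY-Y\|_F$.

Put $f_t=\|BX^{(t)}-\Pi Y\|_F$. The proof of (a) gives $|S|\le\eta n$ at every step. Then \eqref{basic} and \eqref{sparse} give $(1-\gamma/2)\|QY-Y\|_F\le\sqrt{2\lambda}\,f_t$, and so
\[
f_{t+1}=\|\Pi(QY-Y)\|_F\le\frac{\lambda f_t}{1-\gamma/2}\le(1-\gamma/2)f_t .
\]
Since $f_0\le C\sqrt n$, we have $\|QY-Y\|_F<\Delta$ for all $t\ge C\log n$. This forces $Q=I$.

\emph{Part (c).} For a unit vector $h$, the volume of the $\ell_1$ ball gives $\Pr[\|Bh\|_1\le4\varepsilon n]\le(8e\varepsilon)^n$. Take a union bound over an $\varepsilon$-net of size $(3/\varepsilon)^d$, with $\varepsilon=\varepsilon(\gamma)$ small. With probability at least $1-e^{-n}$ we obtain Kashin's estimate $\|Bh\|_1\ge\varepsilon n\|h\|$ for all $h$.

Apply \eqref{few} with $\eta=(\varepsilon/12)^2$. Each column of $QY$ equals $Bx^*+e+w$, where $e$ is supported on $S$ and $w$ is a column of $QW$. For $h=\hat x-x^*$, optimality gives $\|e-Bh\|_1\le\|e\|_1+2\|w\|_1$. Hence
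\[
\varepsilon n\|h\|\le\|Bh\|_1\le2\|(Bh)_S\|_1+2\|w\|_1\le\tfrac12\varepsilon n\|h\|+2\sqrt n\,\|w\| .
\]
Thus $\|h\|\le4\|w\|/(\varepsilon\sqrt n)$. Square and sum over the columns.
\end{proof}

\begin{corollary}\label{cor}\leavevmode
\begin{itemize}
\item[(i)] Let $C\log n\le s<d$ and $\zeta\le\theta:=cr^{-1/\rho}$. Start AltMin from the output of Algorithm 1. With probability at least
\[
1-\frac{Cd}{s\min(r,\rho)},
\]
we have $\err(X^{(t)})\le(3/4)^t+C\zeta$ for all $t$. If also $\zeta^2\le cn^{-7/\rho}$, then $P^*$ is found in $O(\log n)$ iterations.
\item[(ii)] In the setting of Theorem \ref{amp}, let $\alpha>\alpha_{r,p}$ and $\omega\le c$. For a suitable schedule, Algorithm 2 followed by the step in Theorem \ref{local}(c) has error at most $C\zeta$ with probability tending to one. If $\alpha r>2$, AltMin may be used for the refinement. Here $c,C$ depend only on $\alpha,r,p$.
\end{itemize}
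In both cases $X^*$ is recovered exactly when $\sigma=0$.
\end{corollary}
\begin{proof}
Claim (i) is trivial unless $n\ge4d$ and $\rho\ge2$. Apply Theorem \ref{screen}, and Theorem \ref{local} with $\gamma=1/4$. Since $\rho^{2/\rho}\le3$, treating the cases $r\le\rho$ and $r>\rho$ separately gives $r^{2/\rho-1}\le3/\min(r,\rho)$. This bounds the term $d/(n\theta^2)$.

For (ii), we have $q_*=1$, $\alpha r>1$ and $\zeta\le\omega$. Choose $\bar q$ close to $1$ and then $c$ small, so that Theorem \ref{amp} gives \eqref{basin} with $\rho=1$.
\end{proof}

At the cost of a factor $\log r$ in the number of blocks, no new initialization is needed. The collapsed estimate may have error close to $1$ and still be correlated enough with $X^*$ to sort most blocks correctly.

\begin{theorem}\label{plain}
Fix $\gamma\in(0,1/2)$, and let $c,C$ depend only on $\gamma$. Suppose that
\[
2d/n\le1-2\gamma,\qquad C\,\frac d\rho\log r\le s\le(1-\gamma)d,\qquad\zeta\le c .
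\]
Run AltMin from $X^{(0)}=\widetilde B^\dagger\widetilde Y$. With probability at least $1-Ce^{-cs}$, the iterate $X^{(1)}$ satisfies \eqref{basin}. Theorem \ref{local}(a) and (b) therefore apply from the first iterate on.
\end{theorem}
The proof is in Appendix C.

\section{Conclusion}

The error $\sqrt{1-s/d}$ is the price of using only block sums. Using the rest of each block gives stable recovery from $O(d/\min(r,\rho)+\log n)$ blocks, and from an explicit fraction of $d$ at every fixed rank. When $r\le\rho$, the first bound is optimal up to a constant and the additive logarithm, because $n\ge d$ is necessary.

We have not shown that efficient noise-tolerant methods need order $d/\rho$ blocks when $r\gg\rho$. Unlike \eqref{old}, our statements assume equal block sizes, and the failure probability in Theorem \ref{screen} decays only polynomially. These points are left for future work.

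\begin{thebibliography}{99}\small
\bibitem{AAT} A. A. Abbasi, S. Aeron and A. Tasissa, ``Alternating minimization algorithm for unlabeled sensing and linked linear regression,'' arXiv:2211.07621.
\bibitem{ATA21} A. A. Abbasi, A. Tasissa and S. Aeron, ``R-local unlabeled sensing: A novel graph matching approach for multiview unlabeled sensing under local permutations,'' \emph{IEEE Open J. Signal Process.}, 2021.
\bibitem{ATA22} A. A. Abbasi, A. Tasissa and S. Aeron, ``r-local unlabeled sensing: Improved algorithm and applications,'' \emph{ICASSP}, 2022.
\bibitem{BH} Z. Bai and T. Hsing, ``The broken sample problem,'' \emph{Probab. Theory Related Fields}, 2005.
\bibitem{CT} E. Cand\`es and T. Tao, ``Decoding by linear programming,'' \emph{IEEE Trans. Inf. Theory}, 2005.
\bibitem{DS} K. Davidson and S. Szarek, ``Local operator theory, random matrices and Banach spaces,'' \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
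\bibitem{GB} C. Gerbelot and R. Berthier, ``Graph-based approximate message passing iterations,'' \emph{Information and Inference}, 2023; arXiv:2109.11905.
\bibitem{GWX} S. Gong, Y. Wu and J. Xu, ``The broken-sample problem revisited II: Detecting hidden linear dependencies,'' arXiv:2611.29186.
\bibitem{Gretton} A. Gretton, K. Borgwardt, M. Rasch, B. Sch\"olkopf and A. Smola, ``A kernel two-sample test,'' \emph{J. Mach. Learn. Res.}, 2012.
\bibitem{HSS} D. Hsu, K. Shi and X. Sun, ``Linear regression without correspondence,'' \emph{NeurIPS}, 2017.
\bibitem{LL} P. Lahiri and M. D. Larsen, ``Regression analysis with linked data,'' \emph{J. Amer. Statist. Assoc.}, 2005.
\bibitem{NJS} P. Netrapalli, P. Jain and S. Sanghavi, ``Phase retrieval using alternating minimization,'' \emph{NeurIPS}, 2013.
\bibitem{PWC} A. Pananjady, M. J. Wainwright and T. A. Courtade, ``Denoising linear models with permuted data,'' \emph{ISIT}, 2017.
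\bibitem{Rangan} S. Rangan, ``Generalized approximate message passing for estimation with random linear mixing,'' \emph{ISIT}, 2011.
\bibitem{SBL} M. Slawski, E. Ben-David and P. Li, ``Two-stage approach to multivariate linear regression with sparsely mismatched data,'' \emph{J. Mach. Learn. Res.}, 2020.
\bibitem{TCDKZ} E. Troiani, H. Cui, Y. Dandi, F. Krzakala and L. Zdeborov\'a, ``Fundamental limits of learning in sequence multi-index models and deep attention networks,'' arXiv:2502.00901.
\bibitem{UHV} J. Unnikrishnan, S. Haghighatshoar and M. Vetterli, ``Unlabeled sensing with random linear measurements,'' \emph{IEEE Trans. Inf. Theory}, 2018.
\bibitem{Ver} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.
\bibitem{ZL} H. Zhang and P. Li, ``Optimal estimator for linear regression with shuffled labels,'' arXiv:2310.01326.
\end{thebibliography}

\appendix
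\section{Proof of Theorem \ref{amp}}

We choose the schedule, compare $\widehat Z$ with a Gaussian matrix, and then compare \eqref{iter} with the iteration in Theorem \ref{se}.

\emph{The schedule.} By \eqref{post} and dominated convergence, $F$ is continuous on $[0,1)$, and $\mu_t,\tau_t^2\to F(q_t)$ as $L_t\to\infty$. By \eqref{sched}, $q_{t+1}$ then tends to $\Phi(q_t)$, where
\[
\Phi(q)=\frac{\alpha F(q)}{1-q+\alpha F(q)}.
\]
We have $\Phi(q)>q$ exactly when $\alpha F(q)>q$. Hence $\Phi(q)-q\ge2\delta$ on $[0,\bar q]$ for some $\delta>0$. While $q_t\le\bar q$, choose $L_t$ so that $q_{t+1}\ge q_t+\delta$. Stop at the first $T$ with $q_T>\bar q$.

\emph{The input.} Write $X^*=UM$, where $U\in\R^{d\times p}$ and $[U\ \,U_\perp]$ is orthogonal. Then $Z=BU$ and $A=BU_\perp$ are independent Gaussian matrices, and $Y=ZM+W$. We have $Z^\top Z/n\to I$ in probability, and $\|W\|_F\le2\sigma\sqrt{mn}$ with probability tending to one.

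Let $\widehat\Pi$ project onto the range of $\widehat Z$. Then
\[
\|(I-\widehat\Pi)ZM\|\le\sigma_{p+1}(Y)+\|W\|\le2\|W\| .
\]
So the sines of the principal angles between the ranges of $Z$ and $\widehat Z$ are at most $C\omega$. Hence there is an orthogonal $O$ with $\|\widehat ZO-Z\|_F/\sqrt n\le C\omega+o_P(1)$.

Replacing $(\widehat Z,U_0)$ by $(\widehat ZO,U_0O)$ does not change the output. Moreover $U_0O$ has the law of $U_0$ and is independent of $(B,W)$. We may thus take $O=I$. It follows that $\|\widehat Z^\top Y/n-M\|_F\le C\omega+o_P(1)$.

\emph{The iteration.} Apply Theorem \ref{se} in dimension $d-p$, with
\[
N_0=\sqrt{d/(d-p)}\,U_\perp^\top U_0,\qquad f_t(H,Z)=g_t(\sqrt{q_t}\,Z+H,Z).
\]
Its hypotheses hold by \eqref{sched}. Set $\bar U_t=\sqrt{q_t}\,U+U_\perp N_t$, $\bar V_t=\sqrt{q_t}\,Z+H_t$ and $\bar G_t=g_t(\bar V_t,Z)$. With $Z$ in place of $\widehat Z$, these satisfy the first two equations of \eqref{iter} exactly. They satisfy the $U_\perp$ component of the third up to $o_P(1)$.

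For the $U$ component, write one block as $V=\sqrt{q_t}Z_\circ+\sqrt{1-q_t}\,H$, so that $\Xi=\sqrt{1-q_t}\,Z_\circ-\sqrt{q_t}H$. Gaussian integration by parts gives $\E H^\top g_t=\sqrt{1-q_t}\,D_tI$. Therefore
\[
\frac{c_t}d\big(Z^\top\bar G_t-sD_t\sqrt{q_t}\,I\big)\ \to\ c_t\alpha\big(\E Z_\circ^\top g_t-\sqrt{q_t}D_tI\big)=\frac{c_t\alpha\mu_t}{\sqrt{1-q_t}}\,I=\sqrt{q_{t+1}}\,I ,
\]
as required.

Measure $d\times p$ matrices by $\|\cdot\|_F$ and $n\times p$ matrices by $\|\cdot\|_F/\sqrt n$. On the event $\|B\|\le C\sqrt d$, each step of \eqref{iter} is Lipschitz in the iterates and in $\widehat Z$, uniformly in $d$. Also $\|U_0-\bar U_0\|_F=o_P(1)$. Hence $\|U_T-\bar U_T\|_F\le C\omega+o_P(1)$. Finally,
\[
(\sqrt{q_T}\,\bar U_T-U)^\top(\sqrt{q_T}\,\bar U_T-U)=(1-q_T)^2I+q_TN_T^\top N_T\to(1-q_T)I .
\]
Thus $\err(\widehat X)\le\sqrt{1-q_T}+C\omega+o_P(1)$, and $q_T>\bar q$. \qed

\section{Proof of Theorem \ref{thr}}

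Conditional expectation contracts $L^2$, so $F\le r$ and $\alpha_{r,p}\ge1/r$. For any function $g$ of $(V,\{Z\})$, Cauchy--Schwarz gives
\begin{equation}\label{test}
F(q)\ge\frac{(\E\langle\Xi,g\rangle)^2}{p\,\E\|g\|_F^2}.
\end{equation}
In (a) we build $g$ from the Gram matrix of the block. In (b) we build it from Hermite sums.

\emph{Part (a).} Rotate $\R^r$ so that the normalized all-ones vector becomes a coordinate. That row of $\Xi$ is a function of $(V,\{Z\})$ and contributes $1$ to $F$. Let $V,\Xi,Z$ now denote the other $k=r-1$ rows. We apply \eqref{test} to their contribution.

The matrix $Z^\top Z$ is the centered Gram matrix of the block, so it is observed. Put $L=V^\top\Xi+\Xi^\top V$, $A=V^\top V$ and $g=V\Delta$, where
\[
\Delta=\frac{Z^\top Z-qA-(1-q)kI}{\sqrt{1-q}}=\sqrt q\,L+\sqrt{1-q}\,(\Xi^\top\Xi-kI).
\]
We use the Gaussian moment identities
\begin{gather*}
\E[L^2\mid V]=(p+2)A+(\Tr A)I,\qquad \E\Tr A^2=kp(k+p+1),\\
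\E(\Tr A)^2=kp(kp+2),\qquad \E\|\Xi^\top\Xi-kI\|_F^2=kp(p+1).
\end{gather*}
Terms that are odd in $\Xi$ have mean zero. Therefore
\begin{align*}
\E\langle\Xi,g\rangle&=\tfrac12\E\Tr(L\Delta)=\sqrt q\,kp(p+1),\\
\E\|g\|_F^2=\E\Tr(A\Delta^2)&=q\,kp\big[(p+1)(2k+p+2)+2\big]+(1-q)\,k^2p(p+1)\\
&\le kp(p+1)(2k+p+3).
\end{align*}
These rows thus contribute at least $qk(p+1)/(2k+p+3)=\kappa q$ to $F$.

If $q\ge\alpha(1+\kappa q)$, then $q\ge\alpha$, and hence $q\ge\alpha+\kappa\alpha^2$. Also $q/(1+\kappa q)\le1/(1+\kappa)$ on $[0,1]$. This proves (a).

\emph{Part (b).} Return to all $r$ rows $v_j,\xi_j,z_j$ of $V,\Xi,Z$. Fix $K$, and let $h_\beta$, $1\le|\beta|\le K$, be the orthonormal Hermite polynomials on $\R^p$. Define
\[
\phi_{\beta,j}=\frac{h_\beta(z_j)-q^{|\beta|/2}h_\beta(v_j)}{\sqrt{1-q}},\qquad \psi_\beta=q^{(|\beta|-1)/2}\nabla h_\beta,\qquad e_\beta=\frac{1-q^{|\beta|}}{1-q}\in[1,K].
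\]
Mehler's identity $\E[h_\beta(z_j)\mid v_j]=q^{|\beta|/2}h_\beta(v_j)$ and integration by parts give
\begin{gather*}
\E\phi_{\beta,j}=0,\qquad \E\phi_{\beta,j}\phi_{\beta',j}=e_\beta\mathbf 1_{\beta=\beta'},\\
\E[\xi_j\phi_{\beta,j}\mid v_j]=\psi_\beta(v_j),\qquad \E\|\psi_\beta(v_j)\|^2=|\beta|\,q^{|\beta|-1}.
\end{gather*}
Put $\Lambda_{jk}=\sum_\beta\psi_\beta(v_j)\phi_{\beta,k}/e_\beta$, and let row $j$ of $g$ be $\frac1r\sum_k\Lambda_{jk}$. This depends on $Z$ only through the sums $\sum_kh_\beta(z_k)$, so \eqref{test} applies. Counting the multi-indices of each degree, set
\[
F_K(q):=\frac1p\sum_\beta\frac{\E\|\psi_\beta(v_1)\|^2}{e_\beta}=\sum_{i=1}^K\binom{p+i-1}{i-1}\frac{q^{i-1}}{1+q+\dots+q^{i-1}}\ \ge1 .
\]
Given row $j$, the vectors $\Lambda_{jk}$ with $k\ne j$ are independent and centered. Hence
\[
\E\langle\Xi,g\rangle=pF_K,\qquad \E\|g\|_F^2=\frac{r-1}r\,pF_K+\frac1r\,\E\|\Lambda_{11}\|^2 .
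\]
Each $\phi_{\beta,1}$ and $\psi_\beta(v_1)$ is a Gaussian polynomial of degree at most $K$ with second moment at most $K$. Norms on this finite-dimensional space of polynomials are equivalent, so the fourth moments are bounded uniformly in $q$. Thus $\E\|\Lambda_{11}\|^2\le C_{K,p}$, and \eqref{test} gives $F\ge F_K-C_{K,p}/r$ on $[0,1)$. It follows that
\[
\limsup_{r\to\infty}\alpha_{r,p}\le\max_{0\le q\le1}\frac q{F_K(q)}\qquad\text{for every }K .
\]

The functions $q/F_K(q)$ are continuous on $[0,1]$ and decrease with $K$. By compactness, their maxima tend to the supremum of the pointwise limit $q/F_\infty(q)$. We have $F_\infty(1)=\infty$, and for $q<1$,
\[
F_\infty(q)\ge1+(1-q)\sum_{i\ge2}\binom{p+i-1}{i-1}q^{i-1}=q+(1-q)^{-p}.
\]
Since $q(1-q)^p\le p^p/(p+1)^{p+1}<1/(ep)$, part (b) follows. \qed

\section{Proof of Theorem \ref{plain}}

The collapsed estimate depends only on the block means, while the assignment step ignores them. This independence lets us apply Lemma \ref{score} without splitting the data. Put $\alpha=s/d$ and $u=\alpha\rho\ge C\log r$.

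\emph{The collapsed estimate.} Divide the block sums by $\sqrt r$, so that $\widetilde B$ is Gaussian and the collapsed noise $\widetilde W$ has entries of variance $\sigma^2$. Then $X^{(0)}=\widetilde\Pi X^*+N$, where $\widetilde\Pi=\widetilde B^\dagger\widetilde B$ and $N=\widetilde B^\dagger\widetilde W=\widetilde\Pi N$.

By (G1) and (G3), with probability at least $1-Ce^{-cs}$ the singular values of $\widetilde B$ lie in $[c\sqrt d,3\sqrt d]$, and
\[
s/2\le\|\widetilde BX^*\|_F^2\le2s,\qquad \|\widetilde W\|_F\le2\zeta\sqrt s,\qquad \|\widetilde W\|\le C\sigma(\sqrt s+\sqrt m).
\]
On this event $\alpha/18\le\|\widetilde\Pi X^*\|_F^2\le C\alpha$ and $\|N\|_F\le C\zeta\sqrt\alpha$. Also $\|N\|\le C(\sigma+\zeta/\sqrt d)\le C/\sqrt\rho$. For small $\zeta$ we obtain
\[
\mu:=\langle X^{(0)},X^*\rangle=\|\widetilde\Pi X^*\|_F^2+\langle N,\widetilde\Pi X^*\rangle\ge\alpha/20,\qquad \|X^{(0)}\|_F^2\le C\alpha,\qquad \|X^{(0)}\|\le C/\sqrt\rho .
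\]

\emph{The first assignment.} Condition on block means for which these bounds hold. In each block, the assignment maximizes $\sum_j\langle X^{(0)\top}b_j,y_{\pi(j)}\rangle$ over $\pi$. The maximizers do not change if we add a common vector to all the $b_j$, or to all the $y_j$. We may therefore replace the block means of $B$ and $W$ by independent copies. The resulting rows have the original i.i.d.\ law and are independent of $X^{(0)}$.

If all $r^2$ scores in a block are within $\mu/3$ of their means, the identity is the unique maximizer. By Lemma \ref{score}, this fails with probability at most $2r^2e^{-cu}\le e^{-cu/2}$, independently across blocks. Fix a small $\eta>0$. For $C$ large, more than $\eta s$ blocks fail with probability at most $2^se^{-cu\eta s/2}\le e^{-s}$. Otherwise the set $S$ of moved rows has size at most $\eta n$.

\emph{The first least squares step.} Return to the original rows, and put $\ell=\eta n\log(e/\eta)$. There are at most $e^\ell$ sets of at most $\eta n$ rows, and $\E e^{\|y_j\|^2/8}\le\sqrt2$ by Lemma \ref{gauss}(a). By a union bound, with probability at least $1-e^{-\ell}$ every such set satisfies $\|Y_S\|_F^2\le24\ell$. With probability at least $1-Ce^{-cn}$, also $\|B^\dagger\|\le4/\sqrt n$ and $\|W\|_F\le2\zeta\sqrt n$. Therefore
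\[
\err(X^{(1)})\le\|B^\dagger\|\,\big(2\|Y_S\|_F+\|W\|_F\big)\le40\sqrt{\eta\log(e/\eta)}+8\zeta .
\]
Finally $\rho\ge u\ge\log r$, so $r^{-1/\rho}\ge1/e$. Taking $\eta$ and $\zeta$ small in terms of $\gamma$ gives \eqref{basin}. \qed

\end{document}
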